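# A Nonlinear Šneĭberg Theorem and Sensitivity Analysis for Quasi-variational Inclusions in $L_p$ Spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper, we extend Šneĭberg's stability theorem, for the real interpolation method with finite second index, from linear operators to nonlinear mappings. The mapping $T$ is Lipschitz for both norms of a Banach couple, sends some point of the intersection into the intersection, and is defined on the whole space or on a closed $K$-closed set. If the solution sets of $Tx=y$ are nonempty and $\kappa$-Lipschitz in $y$ in one interpolation space, then they are nonempty and Lipschitz in all spaces of the scale within a distance of order $\kappa^{-1}$. No monotonicity, differentiability or uniqueness is assumed. A lower Lipschitz estimate also persists, but starting from $L_p$ it does so only within a distance of order $\kappa^{-p}$. Both orders are optimal. We apply the results to parametric generalized nonlinear implicit quasi-variational inclusions.

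*2020 Mathematics Subject Classification:* 49J40, 49J53, 46B70, 90C31.

*Key words and phrases:* variational inclusion, resolvent operator, sensitivity analysis, metric regularity, real interpolation.

## 1. Introduction

Sensitivity analysis asks how the solutions of a problem move when its data move. For variational inequalities, Dafermos [5] treated this question by the projection method. Ding and Luo [6] and Park and Jeong [14] studied the solution sets of set-valued problems in Hilbert spaces. Jeong [9] passed to $L_p$, $p\ge2$. He combined the resolvent operator with a lemma of Lim [12] to study the Lipschitz continuity of the solution set of an implicit quasi-variational inclusion.

The hypotheses of [9] confine $p$ to a neighborhood of $2$. Condition (3.3) there requires $2\sqrt{1-2\delta+(p-1)\lambda_G^2}<1$, where $\delta\le\lambda_G$ are the accretivity and Lipschitz constants of one mapping. The radicand is at least $(p-2)/(p-1)$, so $p<7/3$. This suggests a general question. Does Lipschitz stability of a solution set for one exponent spread to nearby exponents by itself, whatever the reason for the stability may be?

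For linear operators the answer is the theorem of Šneĭberg [17]: invertibility is an open condition along an interpolation scale. Zafran [20], Kalton and Mitrea [10], Krugljak and Milman [11], and Asekritova, Kruglyak and Mastyło [2] developed it for other scales and properties. It is now a standard tool in regularity theory, see [3].

For nonlinear mappings, interpolation theorems transfer upper bounds and continuity (Peetre [15], Tartar [19], Alazard et al. [1]). The results known to us which transfer solvability need additional structure. Gröger's extension [8] of the estimate of Meyers [13] uses strong monotonicity. The nonlinear Wiener lemma of Sun [18] uses monotonicity and a localized continuous derivative. We know of no earlier result for general Lipschitz mappings.

In this paper, we answer the question for arbitrary Banach couples. We consider mappings that are Lipschitz for both norms and admissible in the sense of Definition 2.1.

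- Theorems 3.1 and 3.2 show that solvability with Lipschitz dependence spreads along the real interpolation scale, together with the maximal number of solutions. Isolated solutions gain regularity when their data have it. The size of the neighborhood has the same order as in the linear theory.
- Theorem 3.3 shows that a lower Lipschitz estimate spreads as well. Here the neighborhood is smaller than for linear operators, and Section 5 shows that this loss is unavoidable.
- Theorem 4.2 treats the inclusion of [9] with no accretivity or smallness condition. It assumes stability for one exponent, Lipschitz bounds for two surrounding exponents, and that the genuinely set-valued data act pointwise. It therefore complements the theorems of [9] and does not contain them.

The linear proofs add solutions and multiply them by weights, which is impossible here. We truncate solutions instead. Each perturbation is applied in many small steps, and every step is truncated at a different scale, so that the errors do not accumulate. The remaining error is removed by an iteration of Lyusternik–Graves type (see [7]).

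## 2. Preliminaries

Let $(X_0,X_1)$ be a Banach couple, $X_\Sigma=X_0+X_1$ and $X_\Delta=X_0\cap X_1$. We write $\|\cdot\|_i$ for the norm of $X_i$, and give every norm the value $\infty$ outside its space. For $t>0$, put
$$K(t,x)=\inf_{x=x_0+x_1}(\|x_0\|_0+t\|x_1\|_1),\qquad J(t,x)=\max\{\|x\|_0,t\|x\|_1\}.$$
Then $K(t,x)$ is nondecreasing in $t$, $K(t,x)/t$ is nonincreasing, and $K(t,x)\le\min\{1,t/s\}J(s,x)$. The norm of $X_\Sigma$ is $K(1,\cdot)$. For $0<\theta<1$ and $1\le q<\infty$, the space $X_{\theta,q}$ is defined by the norm
$$\|x\|_{\theta,q}=\Big(\sum_{n\in\mathbb Z}\big(2^{-n\theta}K(2^n,x)\big)^q\Big)^{1/q}.$$
The second index is always finite. We use the same notation for a second couple $(Y_0,Y_1)$, and $H$ denotes the Hausdorff distance.

**Definition 2.1.** Let $\Gamma\subset X_\Sigma$ be closed and $b\ge1$. A mapping $T:\Gamma\to Y_\Sigma$ is said to be *admissible* with constant $b$ if

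(i) $\Gamma$ is *$K$-closed*: for $x,x'\in\Gamma$ and $t>0$ there exists $w\in\Gamma$ such that
$$\|w-x\|_0+t\|x'-w\|_1\le bK(t,x'-x);$$

(ii) $\|Tx-Tx'\|_i\le\|x-x'\|_i$ for $x,x'\in\Gamma$ and $i=0,1$;

(iii) there exists $x^0\in\Gamma\cap X_\Delta$ with $Tx^0\in Y_\Delta$.

Condition (i) adapts to sets a notion used for subspaces by Pisier [16]. The constant $1$ in (ii) is a normalization, obtained by dividing $T$ by its Lipschitz constant. From (i) and (ii),
$$K(t,Tx-Tx')\le bK(t,x-x').\tag{2.1}$$
Hence $T$ is continuous. By (iii), it is a Lipschitz mapping of $\Gamma\cap X_{\theta,q}$ into $Y_{\theta,q}$, and it maps $\Gamma\cap X_\Delta$ into $Y_\Delta$.

**Special Cases**

**I.** The whole space $X_\Sigma$ is $K$-closed with $b=2$.

**II.** Let $X_i=L_{p_i}(\mu;\mathbb R^d)$ and $\Gamma=\{x\in X_\Sigma:x(\xi)\in Z(\xi)\text{ a.e.}\}$, where the sets $Z(\xi)\subset\mathbb R^d$ are closed but need not be convex. Then $\Gamma$ is closed, since convergent sequences have a.e. convergent subsequences. It is $K$-closed with $b=3$. Indeed, given $x'-x=h_0+h_1$, put $w=x'$ where $|h_0|\ge|h_1|$ and $w=x$ elsewhere. Then $|w-x|\le2|h_0|$ and $|x'-w|\le2|h_1|$.

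**III.** Let $\Gamma$ be closed and $K$-closed, and let $F$ be $L$-Lipschitz on $\Gamma$ for both norms. The graph of $F$ is closed by (2.1). It is $K$-closed with constant $b(1+L)$, as the point $(w,Fw)$ shows.

**Definition 2.2.** Let $\kappa\ge1$ and $S_{\theta,q}(y)=\{x\in\Gamma\cap X_{\theta,q}:Tx=y\}$. The mapping $T$ is said to be

(i) *$\kappa$-stable* at $(\theta,q)$ if $S_{\theta,q}(y)\ne\emptyset$ and
$$H(S_{\theta,q}(y),S_{\theta,q}(y'))\le\kappa\|y-y'\|_{\theta,q},\quad\forall y,y'\in Y_{\theta,q};$$

(ii) *$\kappa$-bounded below* at $(\theta,q)$ if
$$\|x-x'\|_{\theta,q}\le\kappa\|Tx-Tx'\|_{\theta,q},\quad\forall x,x'\in\Gamma\cap X_{\theta,q}.$$

Stability is global metric regularity. For a linear operator it is equivalent to surjectivity.

**Lemma 2.1** ([4, Lemma 3.3.2]). *If $K(t,y)\to0$ as $t\to0$ and $K(t,y)/t\to0$ as $t\to\infty$, then $y=\sum_{n\in\mathbb Z}y_n$ in $Y_\Sigma$, where $J(2^n,y_n)\le4K(2^n,y)$.*

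**Lemma 2.2** ([4, Section 5.2]). *Let $1\le p_0<p_1<\infty$ and $1/p=(1-\theta)/p_0+\theta/p_1$. Then $(L_{p_0},L_{p_1})_{\theta,p}=L_p$. The constants of norm equivalence are bounded for $\theta$ in a compact subset of $(0,1)$.*

The next lemma truncates the difference of two points without leaving $\Gamma$.

**Lemma 2.3.** *Let $T$ be admissible, $x,x'\in\Gamma$, $\phi(\tau)=K(\tau,x'-x)$ and $0<s\le t$. There exist $w,z\in\Gamma$ such that $z-x\in X_\Delta$ and, for all $\tau>0$,*
$$\|w-x\|_0+t\|x'-w\|_1\le b\phi(t),\qquad\|z-w\|_0+s\|z-x\|_1\le2b^2\phi(s),\tag{2.2}$$
$$K(\tau,x'-z)\le2b^2\phi(s)+b\tau\phi(t)/t,\tag{2.3}$$
$$K(\tau,z-x)\le4b^2\min\{\phi(\tau),\ \phi(t),\ \tau\phi(s)/s\}.\tag{2.4}$$
*Moreover, $\Gamma\cap X_\Delta$ is dense in every $\Gamma\cap X_{\theta,q}$.*

*Proof.* Choose $w$ by Definition 2.1(i). Then
$$K(s,w-x)\le\phi(s)+bs\phi(t)/t\le2b\phi(s).$$
Applying the same condition to the pair $w,x$ with parameter $s$, we obtain $z$ and (2.2). Writing $x'-z=(w-z)+(x'-w)$ gives (2.3).

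By (2.2), $\|z-x\|_0\le3b^2\phi(t)$ and $\|z-x\|_1\le2b^2\phi(s)/s$. This gives the last two bounds in (2.4), and they imply the first one when $\tau\ge t$ or $\tau\le s$. For $s\le\tau\le t$, the right side of (2.3) is at most $3b^2\phi(\tau)$, and the first bound follows from the triangle inequality.

Finally, take $x=x^0$, $x'\in\Gamma\cap X_{\theta,q}$ and $t=1/s\to\infty$. Since $\phi(\tau)=O(\tau^\theta)$, we have $K(\tau,x'-z)\to0$ by (2.3). Also $K(\tau,x'-z)\le5b^2\phi(\tau)$ by (2.4). By dominated convergence, $z\to x'$ in $X_{\theta,q}$. □

## 3. Sensitivity analysis of solution sets in interpolation spaces

In this section $T$ is admissible and $(\theta,q)$ is fixed. The letter $c$ denotes constants, at least $1$, which depend only on $b$ and $\theta$. Put
$$\vartheta=\min\{\theta,1-\theta\},\qquad\gamma=\sum_{n\in\mathbb Z}2^{-\vartheta|n|},\qquad a_n(x)=2^{-n\theta}K(2^n,x).$$
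For an integer $\nu\ge8\gamma$, to be chosen later, define
$$I_k=\{n\in\mathbb Z:2\nu k\le n<2\nu(k+1)\},\qquad[x]_k=\Big(\sum_{n\in I_k}a_n(x)^q\Big)^{1/q}.$$
Since $\gamma\ge1/\vartheta$, we have $\nu\vartheta\ge8$, and in particular $2^{-2\nu\vartheta}\le1/8$.

We first reduce estimates in all nearby spaces to one estimate for blocks.

**Lemma 3.1.** *Let $|\eta-\theta|\le1/(2\nu)$, $1\le r<\infty$ and $g\in Y_{\eta,r}$. Then $\sum_k4^{-|k|}[g]_k<\infty$. If $h\in X_\Sigma$ satisfies*
$$[h]_l\le\Lambda\sum_k4^{-|l-k|}[g]_k,\quad\forall l\in\mathbb Z,\tag{3.1}$$
*then $\|h\|_{\eta,r}\le12\Lambda(2\nu)^{|1/q-1/r|}\|g\|_{\eta,r}$.*

*Proof.* Put $\omega_k=2^{2\nu k(\theta-\eta)}$. For $n\in I_k$, the ratio $2^{n(\theta-\eta)}/\omega_k$ lies in $[1/2,2]$. Comparing the $\ell_q$ and $\ell_r$ norms on $\mathbb R^{2\nu}$, we see that $\|\cdot\|_{\eta,r}$ is equivalent to the $\ell_r$ norm of $(\omega_k[\cdot]_k)_k$. The product of the two equivalence constants is at most $4(2\nu)^{|1/q-1/r|}$. Both assertions now follow from $\omega_l\le2^{|l-k|}\omega_k$, Young's inequality and $\sum_k2^{-|k|}=3$. □

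**Theorem 3.1.** *There is a constant $c=c(b,\theta)$ with the following property. Let $T$ be admissible, $x\in\Gamma$, $\kappa\ge1$ and $0<R\le\infty$. Suppose that, whenever $\bar x\in\Gamma$, $\|\bar x-x\|_{\theta,q}<R$ and $\|y\|_{\theta,q}<R$, there exists $x'\in\Gamma$ with*
$$Tx'=T\bar x+y,\qquad\|x'-\bar x\|_{\theta,q}\le\kappa\|y\|_{\theta,q}.\tag{3.2}$$
*Let $P$ be the set of pairs $(\eta,r)$ with $|\eta-\theta|\le1/(c\kappa)$ and $1\le r<\infty$. Let $g\in Y_{\eta,r}$ for some pair in $P$. If $R<\infty$, assume also that $c\kappa\|g\|_{\theta,q}<R$.*

*Then there exists one point $\hat x\in\Gamma$ such that $T\hat x=Tx+g$ and*
$$\|\hat x-x\|_{\eta,r}\le c\,\kappa^{1+|1/q-1/r|}\|g\|_{\eta,r},\quad\forall(\eta,r)\in P.\tag{3.3}$$

*Proof.* Take $\nu=\lceil32b^2\gamma\kappa\rceil$, and take $c$ so large that $c\kappa\ge2\nu$. Call $y\in Y_\Delta$ a *$k$-packet of size $\alpha$* if
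$$y=\sum_{j\in I_k}y_j,\qquad\sum_{j\in I_k}\beta_j^q\le\alpha^q,\quad\text{where }\beta_j=2^{-j\theta}J(2^j,y_j).$$
The sum $\sum_j2^{-\vartheta|n-j|}\beta_j$ dominates $a_n(y)$ for all $n$. It also dominates $2^{-n\theta}\|y\|_0$ for $n\in I_{k+1}$, and $2^{n(1-\theta)}\|y\|_1$ for $n\in I_{k-1}$. Therefore
$$\|y\|_{\theta,q}\le\gamma\alpha,\qquad K(1,y)\le\gamma\,8^{1-|k|}\alpha,\tag{3.4}$$
$$\big\|(2^{-n\theta}\|y\|_0)_{n\in I_{k+1}}\big\|_{\ell_q}\le\gamma\alpha,\qquad\big\|(2^{n(1-\theta)}\|y\|_1)_{n\in I_{k-1}}\big\|_{\ell_q}\le\gamma\alpha.\tag{3.5}$$

*Step 1. Approximate solution for one packet.* Let $x_0\in\Gamma$, and let $y$ be a $k$-packet of size $\alpha$. Assuming that (3.2) can be used at each stage, we construct $x_1,\dots,x_\nu\in\Gamma\cap(x_0+X_\Delta)$ and $(k\pm1)$-packets $y^\pm$ of size $\alpha/8$ such that
$$Tx_\nu-Tx_0=y-y^+-y^-,\tag{3.6}$$
$$\sum_{i=1}^\nu[x_i-x_{i-1}]_l\le256b^2\gamma^2\kappa\,8^{-|l-k|}\alpha,\quad\forall l\in\mathbb Z.\tag{3.7}$$

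Put $\delta=\kappa\gamma\alpha/\nu$. Given $x_{i-1}$, use (3.2) and (3.4) to choose $x_i'\in\Gamma$ with
$$Tx_i'=Tx_{i-1}+y/\nu,\qquad\|x_i'-x_{i-1}\|_{\theta,q}\le\delta.$$
At each stage we select one index in $I_{k+1}$ and one in $I_{k-1}$. Each of these blocks still contains at least $\nu$ indices not selected earlier. Hence there are *new* indices $n_i^\pm\in I_{k\pm1}$ such that
$$a_{n_i^\pm}(x_i'-x_{i-1})\le\delta\nu^{-1/q}.\tag{3.8}$$
Apply Lemma 2.3 to $x_{i-1},x_i'$ with $s=2^{n_i^-}$, $t=2^{n_i^+}$ and $\phi=K(\cdot,x_i'-x_{i-1})$. Denote the resulting points $w,z$ by $w_i,x_i$, and set
$$\begin{aligned}y_i^+&=Tx_i'-Tw_i=y/\nu-(Tw_i-Tx_{i-1}),\\ y_i^-&=Tw_i-Tx_i=y/\nu-y_i^+-(Tx_i-Tx_{i-1}).\end{aligned}$$
By (2.2), the first expression in each line gives
$$t\|y_i^+\|_1\le b\phi(t),\qquad\|y_i^-\|_0\le2b^2\phi(s).$$
The second expressions, together with $s\phi(t)/t\le\phi(s)$, give
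$$\|y_i^+\|_0\le b\phi(t)+\|y\|_0/\nu,\qquad s\|y_i^-\|_1\le3b^2\phi(s)+s\|y\|_1/\nu.$$
Thus, by (3.8),
$$\begin{aligned}t^{-\theta}J(t,y_i^+)&\le b\delta\nu^{-1/q}+t^{-\theta}\|y\|_0/\nu,\\ s^{-\theta}J(s,y_i^-)&\le3b^2\delta\nu^{-1/q}+s^{1-\theta}\|y\|_1/\nu.\end{aligned}$$
The indices $n_1^\pm,\dots,n_\nu^\pm$ are distinct. It follows from (3.5) that $y^\pm=\sum_iy_i^\pm$ is a $(k\pm1)$-packet of size
$$3b^2\delta+\gamma\alpha/\nu\le4b^2\gamma\kappa\alpha/\nu\le\alpha/8.$$
Summing the identities for $y_i^-$ gives (3.6).

By the first bound in (2.4), $[x_i-x_{i-1}]_l\le4b^2\delta$ for every $l$. By the other two bounds and (3.8),
$$a_n(x_i-x_{i-1})\le4b^2\delta\,2^{-\vartheta\,\mathrm{dist}(n,[n_i^-,n_i^+])}\quad\text{for }n\notin[n_i^-,n_i^+].$$
If $|l-k|\ge2$, the block $I_l$ lies outside this interval, at distance at least $2\nu(|l-k|-2)$. So $[x_i-x_{i-1}]_l\le4b^2\gamma\delta\,8^{2-|l-k|}$ for all $l$, and (3.7) follows.

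*Step 2. Iteration.* By Lemma 3.1, $a_n(g)=O(2^{|n|/\nu})$. Since $1/\nu<\vartheta$, Lemma 2.1 applies. It gives $g=\sum_kg_k$, where $g_k$ is a $k$-packet of size $4[g]_k$.

Consider all finite walks $\pi=(k_0,\dots,k_j)$ in $\mathbb Z$ with steps $\pm1$, where $j\ge0$. Put
$$k(\pi)=k_j,\qquad\alpha_\pi=4\cdot8^{-j}[g]_{k_0}.$$
Arrange the walks in a sequence in which $|k_0|+j$ is nondecreasing. Then each walk comes after its initial segments.

Start at the point $x$, with $y_{(k)}=g_k$ for the walks of length zero. When the turn of $\pi$ comes, apply Step 1 to the current point and the packet $y_\pi$. Assign the resulting packets $y^\pm$ to the two one-step extensions $\pi^\pm$, and move to $x_\nu$. By induction, $y_\pi$ is a $k(\pi)$-packet of size $\alpha_\pi$.

There are $2^j$ walks of length $j$ from $k_0$, and they can end at $k$ only if $j\ge|k-k_0|$. Hence
$$\sum_{k(\pi)=k}\alpha_\pi\le6\sum_{k_0}4^{-|k-k_0|}[g]_{k_0}.$$
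Since $\sum_k8^{-|l-k|}4^{-|k-k_0|}\le3\cdot4^{-|l-k_0|}$, we obtain
$$\sum_\pi8^{-|l-k(\pi)|}\alpha_\pi\le18\sum_k4^{-|l-k|}[g]_k<\infty.\tag{3.9}$$
Let $h_1,h_2,\dots$ be the successive increments $x_i-x_{i-1}$ of the whole construction. By (3.7) and (3.9), at every stage
$$\sum_j[h_j]_l\le c_1\kappa\sum_k4^{-|l-k|}[g]_k,\quad\forall l\in\mathbb Z,\tag{3.10}$$
where $c_1=18\cdot256\,b^2\gamma^2$.

This justifies, by induction, each use of (3.2). All points constructed lie in $x+X_\Delta$, which is enough if $R=\infty$. If $R<\infty$, Lemma 3.1 and (3.10) show that every point constructed so far is within $12c_1\kappa\|g\|_{\theta,q}$ of $x$. This is less than $R$ when $c\ge12c_1$. Also $\|y_\pi/\nu\|_{\theta,q}\le\|g\|_{\theta,q}<R$ by (3.4).

*Step 3. Passage to the limit.* Since $K(1,h)\le[h]_0$, the series $\sum_jh_j$ converges absolutely in $X_\Sigma$. As $\Gamma$ is closed, $\hat x=x+\sum_jh_j\in\Gamma$. By (3.4) and (3.9), $\sum_\pi K(1,y_\pi)<\infty$. The continuity of $T$ and (3.6) now give
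$$T\hat x-Tx=\sum_\pi(y_\pi-y_{\pi^+}-y_{\pi^-})=\sum_kg_k=g.$$
By (3.10), $\hat x-x$ satisfies (3.1) with $\Lambda=c_1\kappa$. Lemma 3.1 yields (3.3). □

**Theorem 3.2.** *Let $T$ be admissible and $\kappa$-stable at $(\theta,q)$. There is $c=c(b,\theta)$ such that the following hold whenever $|\eta-\theta|\le1/(c\kappa)$ and $1\le r<\infty$.*

(1) *$T$ is $c\kappa^{1+|1/q-1/r|}$-stable at $(\eta,r)$.*

(2) *For $y\in Y_{\theta,q}\cap Y_{\eta,r}$, the set $S_{\theta,q}(y)\cap S_{\eta,r}(y)$ is dense in both $S_{\theta,q}(y)$ and $S_{\eta,r}(y)$, each with its own norm. In particular, an isolated point of either set belongs to the other.*

(3) *The supremum over $y$ of the number of solutions, taken in $\mathbb N\cup\{\infty\}$, is the same at $(\theta,q)$ and at $(\eta,r)$. In particular, if $T$ is a bi-Lipschitz bijection at $(\theta,q)$, it is one at $(\eta,r)$, and the two inverses agree on common data.*

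*Proof.* Theorem 3.1 applies at every point of $\Gamma\cap X_\Delta$, with $R=\infty$ and with $2\kappa$ in place of $\kappa$.

(1). Let $x\in\Gamma\cap X_{\eta,r}$ and $y\in Y_{\eta,r}$. By Lemma 2.3, choose $x_n\in\Gamma\cap X_\Delta$ with $x_n\to x$ in $X_{\eta,r}$. Apply Theorem 3.1 at $x_n$ with $g=y-Tx_n$. We obtain $\hat x_n\in S_{\eta,r}(y)$, so this set is nonempty. Letting $n\to\infty$ in (3.3) gives
$$\mathrm{dist}(x,S_{\eta,r}(y))\le c\kappa^{1+|1/q-1/r|}\|y-Tx\|_{\eta,r}.$$

(2). Let $x$ belong to one of the two solution sets, and choose $x_n\in\Gamma\cap X_\Delta$ converging to $x$ in the corresponding norm. Then $y-Tx_n$ belongs to both $Y_{\theta,q}$ and $Y_{\eta,r}$, and tends to zero in the corresponding one. The same point $\hat x_n$ satisfies (3.3) for both pairs. Hence it lies in both solution sets and converges to $x$.

(3). Suppose that some $y$ has $j$ distinct solutions at one of the two pairs. By stability, every $y'$ close enough to $y$ has at least $j$ solutions there. Since $Y_\Delta$ is dense, we may take $y'\in Y_\Delta$. By (2), $y'$ has at least $j$ solutions common to both pairs. □

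**Remark 3.1.** Suppose only that $S_{\theta,q}$ has the Aubin property [7] at $(Tx,x)$, where $x\in\Gamma\cap X_{\theta,q}$. Then the hypothesis of Theorem 3.1 holds at $x$ for some $\kappa$ and $R$. It holds with radius $R/2$ at the approximating points $x_n$ for large $n$. So the proof of (2) gives a local regularity result: if $x$ is an isolated solution, $(\eta,r)\in P$ and $Tx\in Y_{\eta,r}$, then $x\in X_{\eta,r}$.

We next drop the assumption of solvability.

**Theorem 3.3.** *Let $T$ be admissible and $\kappa$-bounded below at $(\theta,q)$. There is $c=c(b,\theta)$ such that $T$ is $(c\kappa)^{1+q|1/q-1/r|}$-bounded below at $(\eta,r)$ whenever $|\eta-\theta|\le(c\kappa)^{-q}$ and $1\le r<\infty$.*

*Proof.* Take $\nu=\lceil(64b^3\gamma\kappa)^q\rceil$. By Lemma 2.3, it suffices to consider $x,x'\in\Gamma\cap X_\Delta$. Put $h=x'-x$, $g=Tx'-Tx$ and $\sigma_k=[g]_{k-1}+[g]_k+[g]_{k+1}$.

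Fix $k$, and choose $n^\pm\in I_{k\pm1}$ with $a_{n^\pm}(h)\le\nu^{-1/q}[h]_{k\pm1}$. Set $\delta=a_{n^-}(h)+a_{n^+}(h)$ and $I=[n^-,n^+]\cap\mathbb Z$. Let $z$ be given by Lemma 2.3 with $s=2^{n^-}$ and $t=2^{n^+}$. By (2.3) and (2.4),
$$\|(a_n(x'-z))_{n\in I}\|_{\ell_q}\le2b^2\gamma\delta,\qquad\|(a_n(z-x))_{n\notin I}\|_{\ell_q}\le4b^2\gamma\delta.$$
For $n\in I$ write $Tz-Tx=g-(Tx'-Tz)$, and use (2.1) both on $I$ and off $I$. This gives
$$\|Tz-Tx\|_{\theta,q}\le\sigma_k+6b^3\gamma\delta.$$
Since $I_k\subset I$, it follows that
$$\begin{aligned}[h]_k&\le\|z-x\|_{\theta,q}+2b^2\gamma\delta\\&\le\kappa\sigma_k+8b^3\gamma\kappa\delta\\&\le\kappa\sigma_k+\tfrac18\big([h]_{k-1}+[h]_{k+1}\big).\end{aligned}$$
The sequence $([h]_k)$ is bounded, so iteration yields
$$[h]_l\le\tfrac43\kappa\sum_k4^{-|l-k|}\sigma_k\le12\kappa\sum_k4^{-|l-k|}[g]_k.$$
Since $2\nu\le(256b^3\gamma\kappa)^q$, Lemma 3.1 completes the proof. □

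## 4. Sensitivity analysis of quasi-variational inclusions in $L_p$

Let $\mu$ be $\sigma$-finite and $1\le p_0<p<p_1<\infty$. Functions take values in finite-dimensional Euclidean spaces. From now on, stability and boundedness below refer to the usual $L_p$ norms.

**Theorem 4.1.** *Let $T$ be admissible for the couples $(L_{p_0},L_{p_1})$. There is $c=c(b,p_0,p,p_1)$ such that:*

(1) *If $T$ is $\kappa$-stable in $L_p$, then it is $c\kappa$-stable in $L_r$ for $|r-p|\le1/(c\kappa)$, and Theorem 3.2(2), (3) hold for these two spaces.*

(2) *If $T$ is $\kappa$-bounded below in $L_p$, then it is $c\kappa$-bounded below in $L_r$ for $|r-p|\le1/(c\kappa^p)$.*

*Thus each property holds on an open subset of $(p_0,p_1)$.*

*Proof.* By Lemma 2.2, $L_p$ and $L_r$ correspond to pairs $(\theta,p)$ and $(\eta,r)$. Both $|\eta-\theta|$ and $|1/p-1/r|$ are $O(|r-p|)$. Apply Theorems 3.2 and 3.3. The additional powers of $\kappa$ are bounded because $\kappa^{1/\kappa}\le2$. □

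**Remark 4.1.** On a smooth bounded domain, $W_0^{1,p}$ and $W^{-1,p}$ are retracts of $L_p$ simultaneously for $1<p<\infty$. So Theorem 4.1 holds for these scales as well. It applies to every system $-\operatorname{div}a(\xi,u,\nabla u)=f$ in which $a$ is measurable in $\xi$, uniformly Lipschitz in the other variables, and $a(\cdot,0,0)$ is bounded. Stability in $W_0^{1,2}$ therefore implies stability in $W_0^{1,r}$ for some $r>2$. This is the Meyers–Gröger estimate, with stability itself in place of strong monotonicity.

We now turn to the problem of [9]. Let $E=L_{p_0}+L_{p_1}$, and let the parameter $\lambda$ range over a metric space $(\Omega,d)$. Let
$$A,B,C,D,G:E\times\Omega\to2^E,\qquad M:E\times E\times\Omega\to2^E,$$
$$N:E\times E\times\Omega\to E,\qquad m:E\times\Omega\to E.$$
Denote by $\Gamma_\lambda$ the set of all $\zeta=(x,u,v,w,z,s)\in E^6$ with
$$u\in A(x,\lambda),\quad v\in B(x,\lambda),\quad w\in C(x,\lambda),\quad z\in D(x,\lambda),\quad s\in G(x,\lambda).$$
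The parametric generalized nonlinear implicit quasi-variational inclusion problem (PGNIQVIP) asks for $\zeta\in\Gamma_\lambda$ with
$$0\in M(s-m(w,\lambda),z,\lambda)+N(u,v,\lambda).\tag{4.1}$$
Fix $\rho>0$. For $e\in L_r$, let $S_r(\lambda,e)$ be the set of all $\zeta\in\Gamma_\lambda\cap L_r^6$ which solve the perturbed problem
$$\rho^{-1}e\in M(s-m(w,\lambda)-e,z,\lambda)+N(u,v,\lambda).\tag{4.2}$$
Thus $S_r(\lambda,0)$ is the solution set of (4.1) in $L_r$.

We assume that the resolvent $R_{M(\cdot,z,\lambda)}=(I+\rho M(\cdot,z,\lambda))^{-1}$ is single-valued and defined on $E$. Following [9], put
$$T_\lambda\zeta=s-m(w,\lambda)-R_{M(\cdot,z,\lambda)}\big(s-m(w,\lambda)-\rho N(u,v,\lambda)\big).$$
By the definition of the resolvent, (4.2) is equivalent to $T_\lambda\zeta=e$.

**Theorem 4.2.** *Suppose that there are $L,\kappa\ge1$ such that, for every $\lambda\in\Omega$,*

(i) *each of $A,B,C,D,G$ is either single-valued and $L$-Lipschitz for the norms of $L_{p_0}$ and $L_{p_1}$, or has the form*
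$$x\mapsto\{u\in E:(x(\xi),u(\xi))\in Z(\xi,\lambda)\text{ a.e.}\}$$
*with closed sets $Z(\xi,\lambda)$;*

(ii) *$N$, $m$ and $(y,z)\mapsto R_{M(\cdot,z,\lambda)}(y)$ are $L$-Lipschitz for these two norms;*

(iii) *for some $\zeta\in\Gamma_\lambda$, both $\zeta$ and $T_\lambda\zeta$ belong to $L_{p_0}\cap L_{p_1}$;*

(iv) *the sets $S_p(\lambda,e)$ are nonempty and $\kappa$-Lipschitz in $e\in L_p$.*

*Then there is $c=c(p_0,p,p_1,L,\rho)$ such that, for $|r-p|\le1/(c\kappa)$:*

(1) *The sets $S_r(\lambda,e)$ are nonempty, closed and $c\kappa$-Lipschitz in $e\in L_r$.*

(2) *The solutions of (4.1) in $L_p\cap L_r$ are dense in $S_p(\lambda,0)$ and in $S_r(\lambda,0)$.*

(3) *Suppose also that, for fixed arguments in $L_r$, the mappings $A,B,C,D,G,m,N$ and the resolvent are $l$-Lipschitz in $\lambda$ for the norm, or Hausdorff distance, of $L_r$. Then*
$$H(S_r(\lambda,0),S_r(\bar\lambda,0))\le c\kappa l\,d(\lambda,\bar\lambda),\quad\forall\lambda,\bar\lambda\in\Omega.$$

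*Proof.* The tuple formed by $x$ and the pointwise constrained components of $\zeta$ ranges over a set as in Special Case II. The remaining components are Lipschitz functions of $x$. By Special Case III, $\Gamma_\lambda$ is closed and $K$-closed with constant $3(1+5L)$. By (ii) and (iii), $T_\lambda$ becomes admissible after division by a constant depending on $L$ and $\rho$.

Assertions (1) and (2) follow from (iv) and Theorem 4.1. The solution sets are closed because $\Gamma_\lambda$ is closed and $T_\lambda$ is continuous.

To prove (3), let $\zeta\in S_r(\lambda,0)$. Keep its component $x$, and choose the other components so that
$$\bar\zeta\in\Gamma_{\bar\lambda},\qquad\|\bar\zeta-\zeta\|_r\le10\,l\,d(\lambda,\bar\lambda).$$
By (2.1) and Lemma 2.2, the mappings in (ii) are Lipschitz for the norm of $L_r$. Hence
$$\|T_{\bar\lambda}\bar\zeta\|_r=\|T_{\bar\lambda}\bar\zeta-T_\lambda\zeta\|_r\le c'l\,d(\lambda,\bar\lambda),$$
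where $c'$ depends on the same quantities as $c$. By (1),
$$\mathrm{dist}(\zeta,S_r(\bar\lambda,0))\le(10+cc'\kappa)\,l\,d(\lambda,\bar\lambda).$$
Interchange $\lambda$ and $\bar\lambda$, and enlarge $c$. □

**Remark 4.2.** Condition (iv) can be checked in the Hilbert space $L_2$ when $p_0<2<p_1$. For instance, it holds whenever the contraction estimate in the proof of [9, Theorem 3.2] holds in $L_2$. To see this, replace $x$ by $x-T_\lambda\zeta+e$ and choose the other components as in that proof. The residual $T_\lambda\zeta-e$ shrinks by a fixed factor, while $\zeta$ moves by at most a constant times the old residual. Repeating this step gives (iv).

The gain in the exponent also gives differentiability of the solution, without any assumption on the linearized problem.

**Corollary 4.3.** *Let $\mu$ be finite. Let $T$ be admissible on the whole space, and stable and injective in $L_p$. Let $r>p$ be as in Theorem 4.1(1), and let $x\in L_r$. Suppose that $T'h=\lim_{t\downarrow0}(T(x+th)-Tx)/t$ exists in $L_p$ for all $h\in L_p$, and that*
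$$\|T(x+h)-Tx-T'h\|_p=o(\|h\|_r).\tag{4.3}$$
*Then $T'$ is a bi-Lipschitz bijection in $L_p$, and*
$$\|T^{-1}(Tx+g)-x-(T')^{-1}g\|_p=o(\|g\|_r).$$

*Proof.* The mapping $T'$ inherits both Lipschitz bounds of $T$, so it is injective and has closed range. For $g\in L_r$, put $h=T^{-1}(Tx+g)-x$. Theorem 4.1 gives $\|h\|_r\le c\kappa\|g\|_r$. Hence $\|T'h-g\|_p=o(\|g\|_r)$ by (4.3).

Replace $g$ by $tg$, divide by $t$ and let $t\downarrow0$. Since $T'$ is positively homogeneous and has closed range, $g$ belongs to its range. As $L_r$ is dense in $L_p$, the mapping $T'$ is onto. The expansion now follows from the Lipschitz continuity of $(T')^{-1}$. □

Condition (4.3) is the usual differentiability with a norm gap. By Hölder's inequality and dominated convergence, it holds for superposition by a Lipschitz, directionally differentiable function.

## 5. Sharpness of the results

In the first two examples we work on $(0,\infty)$ with Lebesgue measure. Fix $p_0<p<p_1$, let $r\in(p,p_1)$ and put $\varepsilon=1/p-1/r$. Define
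$$(Vx)(\xi)=x(\xi)-2^{1/r}x(2\xi),\qquad\psi(\xi)=\xi^{-1/r},\qquad x_n=\psi\,\mathbf 1_{[1,2^n)}.$$
The operator $V$ has norm at most $3$ on every $L_q$. Since $Vx_n=\psi(\mathbf 1_{[2^{n-1},2^n)}-\mathbf 1_{[1/2,1)})$, we have
$$\|x_n\|_r^r=n\log2,\qquad\|Vx_n\|_r^r=2\log2.\tag{5.1}$$

**Example 5.1.** *The order $\kappa^{-1}$ in Theorem 4.1(1) is optimal.* On $L_p$ we have $\|I-V\|=2^{-\varepsilon}$, so $V$ is $\kappa$-stable with $\kappa=2/\varepsilon$. On $L_r$ it is injective, because $Vx=0$ forces $|x|^r$ to have the same integral over all intervals $[2^j,2^{j+1})$. By (5.1) and the open mapping theorem, $V$ is not surjective on $L_r$. Here $1/p-1/r=2/\kappa$.

**Example 5.2.** *The order $\kappa^{-p}$ in Theorem 4.1(2) is optimal.* Define $f:\mathbb R\to\mathbb R^3$ by
$$f(\tau)=\big(\sin2\pi\tau,\ 1-\cos2\pi\tau,\ \tau-\min\{1,\max\{0,\tau\}\}\big).$$
Then $f(0)=f(1)=0$ and
$$|f(\tau)-f(\tau')|\ge\mathrm{dist}(\tau-\tau',\{-1,0,1\}).\tag{5.2}$$
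Indeed, use the first two coordinates if $|\tau-\tau'|\le1$, and the third otherwise. The mapping
$$Tx=(Vx,\ \psi f(x/\psi))$$
is $10$-Lipschitz on every $L_q$, and $T0=0$. Since $Tx_n=(Vx_n,0)$, it is not bounded below in $L_r$, by (5.1).

Now let $x,x'\in L_p$. By (5.2), we can write $x-x'=e+e'$, where $e(\xi)\in\{0,\pm\psi(\xi)\}$ and $\|e'\|_p\le\|Tx-Tx'\|_p$. We have
$$\|e\|_p^p=\int_1^2\sum_{n\in\mathbb Z}2^n|e(2^n\xi)|^p\,d\xi<\infty,$$
and each nonzero term of the series equals $\xi^{-p/r}2^{np\varepsilon}$. So for almost every $\xi$ the series either vanishes or has a last nonzero term. At that term, $(Ve)(2^n\xi)=e(2^n\xi)$. Summing a geometric series, we obtain
$$\|e\|_p^p\le(1-2^{-p\varepsilon})^{-1}\|Ve\|_p^p\le(2/\varepsilon)\|Ve\|_p^p.$$
Also $\|Ve\|_p\le\|V(x-x')\|_p+3\|e'\|_p\le4\|Tx-Tx'\|_p$. Hence $T$ is $\kappa$-bounded below in $L_p$ with $\kappa=5(2/\varepsilon)^{1/p}$. The property fails at $1/p-1/r=2\cdot5^p\kappa^{-p}$.

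For linear operators, boundedness below persists within a distance of order $\kappa^{-1}$ (see [3], [17]). Thus nonlinear mappings behave like linear ones with respect to stable solvability, but not with respect to lower estimates alone.

**Example 5.3.** *$K$-closedness cannot be omitted.* Let $\varphi>0$ belong to $L_p(0,1)$ but to no $L_r(0,1)$ with $r>p$. Put $\Gamma=\mathbb R\varphi$, $Y_0=Y_1=\mathbb R$ and $Tx=\int_0^1x$. The set $\Gamma$ is closed, conditions (ii) and (iii) of Definition 2.1 hold, and $T$ is stable in $L_p$. But $\Gamma\cap L_r=\{0\}$ for $r>p$, so $Tx=1$ has no solution there.
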